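# A necessary and sufficient condition for the vanishing discount limit under constraints, with application to controlled Markov chains on Borel spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two results are proved on the passage from discounted to expected average costs in constrained control. The first concerns any model with finitely many nonnegative costs in which policies can be mixed and some policy has finite average costs. The constrained discounted values converge to the average one, for every constraint level off the boundary of the feasible region, if and only if the same convergence holds without constraints for every positive weighted sum of the costs. Neither finiteness nor ergodicity is assumed.

The second concerns Borel Markov decision processes with bounded costs whose weighted discounted values converge uniformly at a rate $\omega(1-\alpha)$, where $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing. Under Slater's condition, this rate guarantees convergence to the constrained average value if and only if
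$$\int_0 \frac{\omega(s)}{\log(1/\omega(s))}\,\frac{ds}{s}<\infty .$$

**Key-words:** Constrained Markov decision processes. Vanishing discount. Tauberian theorems. Convex duality.

## 1 Introduction

A controller minimizes one cost while keeping $K$ other costs below a level $V$. Write $\mathrm{COP}_\alpha$ for this problem when the costs are discounted by $\alpha$, and $\mathrm{COP}_{ea}$ when they are expected time averages. Tidball and Altman [19, Theorems 4.1 and 5.3] treated finite state and action spaces with an arbitrary chain structure. Under Slater's condition they showed that the values converge as $\alpha\to1$. They also showed that almost optimal mixtures of stationary deterministic policies pass from one problem to the other after a small perturbation. Their proof uses the fact that there are finitely many stationary deterministic policies. Outside the finite case, three questions arise:

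- (i) Exactly when does the value of $\mathrm{COP}_\alpha$ converge to that of $\mathrm{COP}_{ea}$?
- (ii) Which rates of convergence of the unconstrained discounted values guarantee this?
- (iii) Can arbitrary almost optimal policies be carried between the two problems?

The obstacle is that each average cost is a separate upper limit. A weighted sum of upper limits can exceed the upper limit of the weighted sum. The Lagrangian of $\mathrm{COP}_{ea}$ is therefore not an ordinary average cost problem, and convex duality alone does not remove the constraints (Example 3.1).

Theorem 3.1 answers (i) for nonnegative costs, when policies can be mixed and one of them has finite average costs. The values converge for all levels off the boundary of the feasible region if and only if they converge in all the positively weighted unconstrained problems. This contains [19, Theorem 4.1]. It extends that theorem to finite-state models with compact action sets and continuous data, to partial observation through finitely many signals, and to some infinite-state models (Corollary 4.1).

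Theorem 4.1 answers (ii) for Borel Markov decision processes (MDPs) with bounded costs, for uniform rates $\omega$ as in the abstract. For instance, the rate
$$\omega(s)=\frac{1}{\log(1/s)\,(\log\log(1/s))^{a}},\qquad s=1-\alpha,$$
suffices for every $a>0$ and does not suffice for $a=0$. To our knowledge this threshold is new even without constraints.

Theorems 3.2 and 4.2 address (iii) under Slater's condition. Whenever the condition of Theorem 3.1 holds, every almost optimal average policy can be transferred. For MDPs with bounded costs in which that condition holds uniformly in the initial distribution, so can every almost optimal discounted policy, once it is modified after a geometric time.

Earlier convergence theorems with constraints appear in [1, 3, 19, 20]. The versions for infinite state spaces that we know of [2, 11, 14] rely on recurrence or ergodicity. Strong duality for finite weakly communicating models is studied in [22].

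Without constraints, uniform convergence of the discounted values is equivalent to that of the finite horizon values [10]; see [8] for a version concerning strategies. It does not imply that the limit is the average value [9, 13]. That conclusion is known under compactness assumptions [15, 17, 21], and under the bounded variation criterion of Mertens and Neyman [12]. A rate $\omega$ yields their criterion under the Dini condition $\int_0\omega(s)\,ds/s<\infty$, which in the example above means $a>1$. Our condition is strictly weaker than Dini's and is the best possible condition on the rate. It does not subsume the bounded variation criterion, which allows arbitrarily slow convergence.

## 2 The model

Let $U$ be a set of policies and let $K\ge1$. Each $u\in U$ determines a sequence of expected cost vectors $r_t(u)\in[0,\infty)^{K+1}$, $t\ge1$, with coordinates numbered $0,\dots,K$. Inequalities and upper limits of vectors are taken coordinatewise. A scalar added to a vector is added to each coordinate. Put
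$$J_\alpha(u)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}r_t(u),\qquad \bar J_T(u)=\frac1T\sum_{t=1}^T r_t(u),\qquad J_{ea}(u)=\limsup_{T\to\infty}\bar J_T(u).$$
We write $J=(C,D)$, where $C$ is coordinate $0$.

Hypothesis **(H)** consists of two conditions:

- For $u,u'\in U$ and $\theta\in[0,1]$, some policy has the cost sequence $\theta r_t(u)+(1-\theta)r_t(u')$. We denote it by $\theta u+(1-\theta)u'$ and call it a *mixture*.
- Some policy has a finite vector $J_{ea}$.

The first condition holds whenever the controller may draw a policy by lottery before the start. The costs are called *bounded by $M$* if $r_t(u)\le M$ for all $t$ and $u$, where $M>0$.

For $V\in\mathbb R^K$, the values of the constrained problems are
$$R_\alpha(V)=\inf\{C_\alpha(u):D_\alpha(u)\le V\},\qquad R_{ea}(V)=\inf\{C_{ea}(u):D_{ea}(u)\le V\},$$
with $\inf\emptyset=\infty$. A policy is *$\epsilon$-optimal* if it is feasible and its cost exceeds the value by at most $\epsilon$.

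The *feasible region* $F=\{V:R_{ea}(V)<\infty\}$ is convex and upward closed. Its interior consists of the levels that satisfy Slater's condition:
$$\exists\, v\in U,\ \eta>0:\qquad C_{ea}(v)<\infty,\qquad D_{ea}(v)\le V-\eta. \tag{S}$$

Let $W=(0,\infty)^{K+1}$ and $W_1=\{w\in W:\sum_k w_k=1\}$. For $w\in W$ define
$$L_\alpha(w)=\inf_u w\cdot J_\alpha(u),\qquad L_{ea}(w)=\inf_u\limsup_{T}\,w\cdot\bar J_T(u),\qquad H(w)=\inf_u w\cdot J_{ea}(u).$$
The first two are the values of ordinary unconstrained problems. The third is the function that occurs in the dual of $\mathrm{COP}_{ea}$.

The classical identity
$$J_\alpha(u)=(1-\alpha)^2\sum_{T\ge1}T\alpha^{T-1}\bar J_T(u) \tag{1}$$
gives, under (H),
$$\limsup_{\alpha\to1}J_\alpha(u)\le J_{ea}(u),\qquad \limsup_{\alpha\to1}L_\alpha(w)\le L_{ea}(w)\le H(w)<\infty. \tag{2}$$
The unconstrained property that we shall use is
$$\lim_{\alpha\to1}L_\alpha(w)=L_{ea}(w)\qquad\text{for all } w\in W. \tag{L}$$

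## 3 Key theorems for the vanishing discount limit

As in [19], we restore feasibility by mixing with the Slater policy. Under (S), and for $\theta\in(0,1)$, set
$$\pi_\theta(u)=\theta v+(1-\theta)u,\qquad \kappa=1+\eta+C_{ea}(v).$$
Upper limits are subadditive. Hence, for every $b\ge0$,
$$C_{ea}(\pi_\theta(u))\le C_{ea}(u)+\theta C_{ea}(v),\qquad D_{ea}(u)\le V+b\ \Longrightarrow\ D_{ea}(\pi_\theta(u))\le V+b-\theta\eta. \tag{3}$$

The first theorem concerns the values.

**Theorem 3.1** *Under (H), the following are equivalent:*

*(a) Condition (L) holds.*

*(b) $\lim_{\alpha\to1}R_\alpha(V)=R_{ea}(V)$ in $[0,\infty]$ for every $V\notin\partial F$.*

*In particular, (L) gives convergence for every $V$ satisfying (S).*

*If (L) holds and the costs are bounded by $M$, then $\Delta_\alpha:=\sup_{W_1}|L_\alpha-L_{ea}|$ tends to $0$. In that case, under (S) and whenever $\Delta_\alpha<\eta$,*
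$$|R_\alpha(V)-R_{ea}(V)|\le(1+M/\eta)\,\Delta_\alpha. \tag{4}$$

The second concerns the policies.

**Theorem 3.2** *Assume (H) and (L). In i) and ii), assume (S) and fix $\theta\in(0,1)$.*

*i) If $u$ is $\epsilon$-optimal for $\mathrm{COP}_{ea}$, then $\pi_\theta(u)$ is $(\epsilon+\kappa\theta)$-optimal for $\mathrm{COP}_\alpha$ for all $\alpha$ close to $1$.*

*ii) The following holds for all $\alpha$ close to $1$. If $u$ is $\epsilon$-optimal for $\mathrm{COP}_\alpha$ and $J_{ea}(u')\le J_\alpha(u)+\theta\eta$, then $\pi_\theta(u')$ is $(\epsilon+\kappa\theta)$-optimal for $\mathrm{COP}_{ea}$.*

*iii) Suppose that the costs are bounded, and let $\delta>0$. There is a finite set $G\subset U$ such that, for all $\alpha$ close to $1$:*

- *for every $u\in U$, some mixture $u'$ of elements of $G$ satisfies $J_\alpha(u')\le J_\alpha(u)+\delta$;*
- *every mixture $u'$ of elements of $G$ satisfies $J_{ea}(u')\le J_\alpha(u')+\delta$.*

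With $\delta=\theta\eta/2$, part iii) supplies the policy $u'$ required in ii). One may take $u'=u$ if $u$ is already a mixture of elements of $G$. Thus $G$ plays, up to $\delta$, the role that the stationary deterministic policies play in [19].

**Remark 3.1** The boundary of $F$ has to be excluded, even in finite models. Take $K=1$ and a single policy whose constrained cost is $1$ at the first stage and $0$ afterwards. The level $V=0$ is feasible for $\mathrm{COP}_{ea}$ and for no $\mathrm{COP}_\alpha$.

### 3.1 Auxiliary properties

The first lemma is an approximate form of the Hardy–Littlewood theorem. The method of proof is Karamata's [7].

**Lemma 3.1** *Given $z\ge0$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $a_t\ge0$ and $A(\alpha)=(1-\alpha)\sum_t\alpha^{t-1}a_t$ satisfies $\limsup_{\alpha\to1}|A(\alpha)-z|\le\delta$, then*
$$\limsup_{T\to\infty} \frac1T\sum_{t\le T}a_t\le z+\epsilon .$$

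**Proof.** Let $\varphi(x)=1/x$ on $[\exp(-1),1]$ and $\varphi=0$ elsewhere on $[0,1]$, so that $\int_0^1\varphi=1$. By the Weierstrass theorem there is a polynomial $p(x)=\sum_jp_jx^j$ with $p\ge\varphi$ on $[0,1]$ and $z\int_0^1p\le z+\epsilon/2$. For $\alpha=\exp(-1/T)$,
$$(1-\alpha)\sum_{t\le T}a_t\le(1-\alpha)\sum_{t\ge1}a_t\alpha^tp(\alpha^t)=\sum_jp_j\,\frac{(1-\alpha)\alpha^{j+1}}{1-\alpha^{j+1}}\,A(\alpha^{j+1}).$$
As $T\to\infty$, we have $T(1-\alpha)\to1$, and the $j$th fraction tends to $1/(j+1)$. The upper limit of the averages is therefore at most $z\int_0^1p+\delta\sum_j|p_j|$. Take $\delta=\epsilon/(2\sum_j|p_j|)$. ■

The second is a standard separation argument.

**Lemma 3.2** *Assume (H). If $z\in\mathbb R^{K+1}$ satisfies $w\cdot z\ge H(w)$ for all $w\in W_1$, then for every $\epsilon>0$ some policy has $J_{ea}(u)\le z+\epsilon$. The same holds with $(L_\alpha,J_\alpha)$ in place of $(H,J_{ea})$.*

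**Proof.** The set $Y=\{y\in\mathbb R^{K+1}:y\ge J_{ea}(u)\text{ for some }u\}$ is nonempty, convex, upward closed and contained in the nonnegative orthant. It suffices to show that $z\in\overline Y$.

Otherwise there are $w\ge0$ and $\gamma>0$ with $w\cdot y\ge w\cdot z+\gamma$ on $Y$. For small $s>0$ this gives
$$H(w+s)\ge w\cdot z+\gamma>(w+s)\cdot z.$$
Normalizing $w+s$ contradicts the assumption. The discounted case is identical. ■

The next proposition overcomes the difficulty of the separate upper limits. At a weight where the limit value is differentiable, near optimality for one weighted cost determines all $K+1$ discounted costs approximately. This step adapts the usual proof that gradients of concave functions converge [16, Section 25]. Lemma 3.1 then controls each time average separately.

**Proposition 3.1** *Assume (H), and suppose that $L_\alpha\to L_{ea}$ pointwise on an open set $O\subset W$.*

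*i) The function $L_{ea}$ is differentiable on a dense subset of $O$. Let $w$ be a point of differentiability in $O$, and let $z=\nabla L_{ea}(w)$. Then $w\cdot z=L_{ea}(w)$, and for every $\epsilon>0$ some policy satisfies*
$$\limsup_{\alpha\to1}\|J_\alpha(u)-z\|_\infty\le\epsilon,\qquad J_{ea}(u)\le z+\epsilon. \tag{5}$$

*ii) $H=L_{ea}$ on $O$.*

**Proof.** Write $L=L_{ea}$. On each ball in $O$, the function $L$ is a finite limit of concave functions. It is therefore concave and continuous there, and differentiable on a dense set [16, Theorem 25.5]. Since $L$ is nondecreasing and positively homogeneous, $z\ge0$ and $w\cdot z=L(w)$.

Choose $\delta\le\epsilon$ so that Lemma 3.1 applies to each pair $(z_k,\epsilon)$. Let $\mathbf e_k$ be the unit vectors. Choose $s>0$ such that, for every $k$ and both signs, $w\pm s\mathbf e_k\in O$ and
$$L(w\pm s\mathbf e_k)\ge L(w)\pm sz_k-s\delta/2 .$$
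Then choose $u$ with $\limsup_Tw\cdot\bar J_T(u)\le L(w)+s\delta/2$. By (1), the vectors $J_\alpha(u)$ are finite and
$$\limsup_{\alpha\to1} w\cdot J_\alpha(u)\le L(w)+s\delta/2 .$$
The definition of $L_\alpha$ gives
$$\pm sJ^k_\alpha(u)\ge L_\alpha(w\pm s\mathbf e_k)-w\cdot J_\alpha(u).$$
The lower limit of the right side is at least $\pm sz_k-s\delta$. Hence $\limsup_\alpha|J^k_\alpha(u)-z_k|\le\delta$ for every $k$, and Lemma 3.1 completes the proof of (5).

Letting $\epsilon\to0$ in (5) yields $H(w)\le w\cdot z=L(w)$. By (2), $H=L$ on a dense subset of $O$. The function $H$ is finite and concave on $W$, hence continuous, so ii) follows. ■

### 3.2 Proof of the main results

**Proof of Theorem 3.1.**

*An upper bound.* Assume (S), and let $u$ be feasible for $\mathrm{COP}_{ea}$. By (2) and (3), $\pi_\theta(u)$ is feasible for $\mathrm{COP}_\alpha$ when $\alpha$ is close to $1$, and
$$\limsup_{\alpha\to1}C_\alpha(\pi_\theta(u))\le C_{ea}(u)+\theta C_{ea}(v). \tag{6}$$
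Thus $\limsup_\alpha R_\alpha(V)\le R_{ea}(V)$. This does not use (L).

*(a) implies (b).* Let $\ell=\liminf_\alpha R_\alpha(V)$, and suppose that $\ell<\infty$. Since $L_\alpha(w)\le w\cdot(R_\alpha(V),V)$, Proposition 3.1 gives
$$H(w)=\lim_{\alpha\to1} L_\alpha(w)\le w\cdot(\ell,V) \tag{7}$$
for all $w\in W$. By Lemma 3.2, for every $\epsilon>0$ some policy has $J_{ea}(u)\le(\ell,V)+\epsilon$. In particular $V\in\overline F$.

Consequently, if $V\notin\overline F$, then $\ell=\infty=R_{ea}(V)$. If $V$ satisfies (S), then $\ell<\infty$ by the upper bound. Taking $\epsilon=\theta\eta$ and applying (3), we obtain
$$R_{ea}(V)\le\ell+\theta\eta+\theta C_{ea}(v).$$
Let $\theta\to0$.

*(b) implies (a).* Fix $w\in W$ and let $\ell=\liminf_\alpha L_\alpha(w)$, which is finite by (2). Choose $\alpha_n\to1$ and $u_n$ with $w\cdot J_{\alpha_n}(u_n)\to\ell$. These cost vectors are bounded, so we may assume that they converge to some $z=(z_0,z')$ with $w\cdot z=\ell$.

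The boundary of the convex set $F$ is nowhere dense. Given $\epsilon>0$, we can therefore pick $V\notin\partial F$ with $z'<V<z'+\epsilon$. For large $n$, the policy $u_n$ is feasible for $\mathrm{COP}_{\alpha_n}$ at this level, so (b) gives $R_{ea}(V)\le z_0$. Some policy then has $J_{ea}(u)\le z+\epsilon$. Hence $H(w)\le\ell$, and (2) gives (L).

*The estimate (4).* The functions $L_\alpha$ and $L_{ea}$ are $M$-Lipschitz for the $\ell^1$ norm, and $W_1$ is totally bounded. Pointwise convergence therefore implies $\Delta_\alpha\to0$.

Let $\Delta_\alpha<\Delta<\eta$ and $\theta=\Delta/\eta$. By Lemma 3.2 and the equality $H=L_{ea}$, every policy $u$ admits policies $u'$ and $u''$ with
$$J_{ea}(u')\le J_\alpha(u)+\Delta,\qquad J_\alpha(u'')\le J_{ea}(\pi_\theta(u))+\Delta .$$
Now apply (3). If $u$ is feasible for $\mathrm{COP}_\alpha$, then $\pi_\theta(u')$ is feasible for $\mathrm{COP}_{ea}$, with cost at most $C_\alpha(u)+\Delta+\theta M$. If $u$ is feasible for $\mathrm{COP}_{ea}$, then $u''$ is feasible for $\mathrm{COP}_\alpha$, with cost at most $C_{ea}(u)+\Delta+\theta M$. Let $\Delta\downarrow\Delta_\alpha$. ■

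**Proof of Theorem 3.2.** Part i) follows from (6), the feasibility statement before it, and $R_\alpha(V)\to R_{ea}(V)$.

In ii), by (3), the policy $\pi_\theta(u')$ is feasible for $\mathrm{COP}_{ea}$ and costs at most $R_\alpha(V)+\epsilon+\theta\eta+\theta C_{ea}(v)$. For $\alpha$ close to $1$ we have $R_\alpha(V)\le R_{ea}(V)+\theta$.

For iii), let $M$ bound the costs and put $\gamma=\delta/6$. The points of differentiability of $L_{ea}$ form a dense cone in $W$, so they contain a finite $(\gamma/M)$-net of $W_1$ for the $\ell^1$ norm. For each $w$ in this net choose $u_w$ satisfying (5) with $\epsilon=\gamma$. Let $G$ be the set of these policies.

For $\alpha$ close to $1$ we have $\Delta_\alpha\le\gamma$, and $\|J_\alpha(u_w)-\nabla L_{ea}(w)\|_\infty\le2\gamma$ throughout the net. Then $J_{ea}(u_w)\le J_\alpha(u_w)+3\gamma$, and this inequality passes to mixtures. This is the second assertion.

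Given $w'\in W_1$, take $w$ in the net within $\gamma/M$ of it. For every $u\in U$,
$$w'\cdot J_\alpha(u_w)\le L_{ea}(w)+3\gamma\le L_\alpha(w')+5\gamma\le w'\cdot(J_\alpha(u)+5\gamma).$$
Lemma 3.2, applied with $\epsilon=\gamma$ to the set of mixtures of elements of $G$, gives the first assertion. ■

### 3.3 A weaker condition for a fixed level

Under (S), convex duality provides a *multiplier* $\lambda\in[0,\infty)^K$. This means that
$$C_{ea}(u)+\lambda\cdot(D_{ea}(u)-V)\ge R_{ea}(V)$$
whenever $J_{ea}(u)$ is finite. For one level, only the weights near $(1,\lambda)$ matter.

**Theorem 3.3** *Assume (H) and (S), and let $\lambda$ be a multiplier. If $L_\alpha\to L_{ea}$ on an open set $O\subset W$ whose closure contains $(1,\lambda)$, then $R_\alpha(V)\to R_{ea}(V)$.*

**Proof.** The upper bound was proved without (L). Let $\ell=\liminf_\alpha R_\alpha(V)$. By Proposition 3.1, (7) holds on $O$. Given $\epsilon\in(0,1)$, every $w\in O$ close to $(1,\lambda)$ satisfies $w\ge(1-\epsilon)(1,\lambda)$. For such $w$,
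$$w\cdot(\ell,V)\ge H(w)\ge(1-\epsilon)\big(R_{ea}(V)+\lambda\cdot V\big).$$
Let $w\to(1,\lambda)$, and then $\epsilon\to0$. ■

The open set cannot be replaced by the single weight $(1,\lambda)$.

**Example 3.1** For $n!\le t<(n+1)!$, let $a_t=1$ if $n$ is even and $a_t=0$ if $n$ is odd. Both the time averages and the discounted means of $(a_t)$ have lower limit $0$ and upper limit $1$. Let $K=1$, and let $U$ consist of the mixtures of three policies with cost sequences
$$(2a_t,\,2-2a_t),\qquad(3,0),\qquad(0,3).$$
The level $V=1$ satisfies (S). Every mixture has $C_{ea}+D_{ea}\ge3$, with equality for mixtures of the last two policies. Thus $R_{ea}(1)=2$, and $\lambda=1$ is a multiplier.

At each of the weights $(1,0)$, $(0,1)$ and $(1,1)$, the unconstrained discounted and average values coincide for every $\alpha$. Yet $R_\alpha(1)\le1$ whenever the discounted mean of $(a_t)$ equals $1/2$. This happens for $\alpha$ arbitrarily close to $1$.

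## 4 Constrained MDPs: general state and action spaces

Let $\mathbf X$ and $\mathbf A$ be standard Borel spaces. The admissible state–action pairs form a Borel set containing the graph of a Borel map. Let $P$ be the transition kernel, and let $r=(c,d)$ be a Borel cost function with values in $[0,\infty)^{K+1}$. Policies may be randomized and history dependent, and an initial lottery among countably many of them is allowed.

For an initial distribution $\beta$, put $r_t(u)=E^u_\beta\,r(X_t,A_t)$. Policies for which one of these expectations is infinite affect none of the values, and we discard them. We write $L_\alpha(\beta,w)$ and $L_{ea}(\beta,w)$ to show the initial distribution.

Theorem 3.1 turns known unconstrained results into constrained ones.

**Corollary 4.1** *In each of the following cases (H) and (L) hold. Hence $R_\alpha(V)\to R_{ea}(V)$ for every $V$ satisfying (S), and Theorem 3.2 applies.*

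*i) $\mathbf X$ and $\mathbf A$ are compact metric spaces, all actions are admissible, $r$ is continuous and $P$ is weakly continuous. For each $a$, the map $x\mapsto P(\cdot\mid x,a)$ is $1$-Lipschitz for the Kantorovich–Rubinstein distance. The distribution $\beta$ has finite support.*

*ii) The state is hidden, and policies use only past actions and signals. The sets of states and signals are finite and $\mathbf A$ is compact metric. The costs, and the joint law of the next state and signal, are continuous in the action. The distribution $\beta$ is arbitrary.*

*iii) The initial state is fixed, and the costs may be unbounded. For every $w\in W$, the number $\underline g=\liminf_{\alpha\to1}\inf_yL_\alpha(\delta_y,w)$ is finite, and some stationary policy $\phi$ and Borel function $h:\mathbf X\to[0,\infty)$ satisfy*
$$\underline g+h(x)\ge w\cdot r(x,\phi(x))+\int h(y)\,P(dy\mid x,\phi(x))\qquad\text{for all }x .$$

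**Proof.** In cases i) and ii) the costs are bounded, so (H) holds. Venel and Ziliotto [21, Theorems 3 and 4] prove the following for any continuous scalar cost, from every initial state in i) and from every initial distribution in ii). The optimal expected $T$-stage averages converge to a number $g$. Moreover, for every $\epsilon>0$, some policy makes the expected upper limit of the pathwise averages at most $g+\epsilon$.

Apply this to $w\cdot r$, averaging over the support of $\beta$ in case i). Fatou's lemma gives $L_{ea}(w)\le g$, and (1) gives $\liminf_\alpha L_\alpha(w)\ge g$. Together with (2), this is (L).

In iii), iterating the inequality bounds the expected total weighted cost of $\phi$ over $T$ stages by $T\underline g+h(x)$. So (H) holds, and $L_{ea}(w)\le\underline g\le\liminf_\alpha L_\alpha(w)$. Again (2) gives (L). ■

When $\mathbf X$ is finite, the Lipschitz condition in i) holds automatically for the discrete metric. Case i) therefore contains [19, Theorem 4.1]. The inequality in iii) is the usual average cost optimality inequality; sufficient conditions for it are given in [6, 18].

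We turn to a criterion that involves only discounted problems. A *modulus* is a continuous nondecreasing function $\omega:(0,s_0]\to(0,1/3]$, where $s_0\le1$, such that $\omega(0+)=0$ and $\omega(s)/s$ is nonincreasing. Set
$$I(\omega)=\int_0^{s_0}\frac{\omega(s)}{\log(1/\omega(s))}\,\frac{ds}{s}.$$
An MDP *has rate $\omega$* if, for every $w\in W$, there are a constant $B>0$ and a function $g$ of the initial distribution such that
$$\sup_\mu|L_\alpha(\mu,w)-g(\mu)|\le B\,\omega(1-\alpha)\qquad\text{for all $\alpha$ close to }1. \tag{8}$$
The discounted value at $\mu$ is the $\mu$-integral of the values at the states [4]. So (8) is the same as a uniform bound over initial states.

**Theorem 4.1** (Convergence of the value) *Let $\omega$ be a modulus.*

*i) If $I(\omega)<\infty$, every Borel MDP with bounded costs and rate $\omega$ satisfies (L) at every initial distribution. Hence $R_\alpha(V)\to R_{ea}(V)$ for every $V$ satisfying (S).*

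*ii) If $I(\omega)=\infty$, there is an MDP with rate $\omega$, countably many states, two actions and costs in $[0,1]$ for which convergence fails. For some initial state and some $V$ satisfying (S),*
$$\lim_{\alpha\to1}R_\alpha(V)=0,\qquad R_{ea}(V)=1 .$$

An almost optimal discounted policy can behave arbitrarily in the distant future, so mixing alone cannot make it good on average. It is enough, however, to change it after the random horizon that discounting represents.

**Theorem 4.2** (Convergence of the policies) *Consider a Borel MDP with costs in $[0,M]$. Suppose that, for every $w\in W$, $L_\alpha(\mu,w)\to L_{ea}(\mu,w)$ uniformly in $\mu$. This is the case in Theorem 4.1 i). Then there are numbers $\rho_\alpha\to0$ with the following property.*

*Let $\tau$ be an independent random time with $\Pr(\tau=t)=(1-\alpha)\alpha^{t-1}$. For every initial distribution and every policy $u$, some policy $\hat u$ agrees with $u$ before stage $\tau$ and satisfies*
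$$J_{ea}(\hat u)\le J_\alpha(u)+\rho_\alpha .$$
*In particular, assume (S) and fix $\theta\in(0,1)$. For all $\alpha$ close to $1$, if $u$ is $\epsilon$-optimal for $\mathrm{COP}_\alpha$, then $\pi_\theta(\hat u)$ is $(\epsilon+\kappa\theta)$-optimal for $\mathrm{COP}_{ea}$.*

Both theorems are proved in the next section.

## 5 Convergence of the values and the policies

A *flow* from $\mu$ is a sequence $(m_t)_{t\ge1}$ of distributions on the admissible pairs whose state marginals $\mu_t$ satisfy $\mu_1=\mu$ and $\mu_{t+1}=m_tP$. Under any policy, the laws of $(X_t,A_t)$ form a flow. Conversely, disintegrating each $m_t$ gives a Markov policy that generates the flow; this is the argument of Derman and Strauch [5].

Tails and countable mixtures of flows are flows. A flow may also be continued after stage $n$ by any flow from $\mu_{n+1}$.

### 5.1 Sufficiency of the integral condition

Assume that the costs are bounded. Fix $w$, and let $g$ and $B$ be as in (8). Write $f_s(\mu)=L_{1-s}(\mu,w)$, and along a flow put $c_t=\int w\cdot r\,dm_t$.

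We have $f_s(\mu_t)\le sc_t+(1-s)f_s(\mu_{t+1})$. Letting $s\to0$ gives the familiar monotonicity of the limit value (compare [10]):
$$g(\mu_t)\le g(\mu_{t+1})\qquad\text{along every flow.} \tag{9}$$

We shall concatenate blocks of increasing length, as in [15, 17]. The main estimate is that one block, of length comparable to $1/s$, raises $g$ by only a constant multiple of the error in (8). It is obtained by evaluating the same flow at two discount factors.

**Lemma 5.1** *Let $0<s\le1/4$, $\xi>0$ and $n=\lfloor1/(4s)\rfloor$. Suppose that $|f_s-g|\le\xi$ and $|f_{2s}-g|\le\xi$ everywhere. From every $\mu$ there is a flow with*
$$\sum_{t=1}^{N}c_t\le N g(\mu)+\frac{9\xi}{s}\quad(1\le N\le n),\qquad g(\mu_{n+1})\le g(\mu)+12\xi .$$

**Proof.** For a flow from $\mu$, let $y_t=s\sum_{j\ge t}(1-s)^{j-t}c_j$. Choose the flow so that $y_1\le f_s(\mu)+\xi$, and put $b_t=y_t-g(\mu)+\xi$. Since $y_t\ge f_s(\mu_t)\ge g(\mu_t)-\xi$, (9) gives
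$$b_1\le3\xi,\qquad b_t\ge g(\mu_t)-g(\mu)\ge0. \tag{10}$$
The recursion $y_t=sc_t+(1-s)y_{t+1}$ becomes
$$c_t=g(\mu)-\xi+b_{t+1}+\frac{b_t-b_{t+1}}{s}. \tag{11}$$

Let $q=1-2s$ and $S=2s\sum_{t\ge1}q^{t-1}b_{t+1}$. Then $\sum_{t\ge1}q^{t-1}(b_t-b_{t+1})=b_1-S$. By (11),
$$g(\mu)-\xi\le f_{2s}(\mu)\le2s\sum_{t\ge1}q^{t-1}c_t=g(\mu)-\xi+2b_1-S .$$
Therefore $S\le6\xi$.

For $t\le n$ we have $q^{t-1}\ge1-2sn\ge1/2$, so $\sum_{t\le n}b_{t+1}\le6\xi/s$. Summing (11) over $t\le N$ and using (10) proves the first assertion.

For $t\ge n$, (9) and (10) give $b_{t+1}\ge g(\mu_{n+1})-g(\mu)$. Hence $S\ge q^{n-1}\big(g(\mu_{n+1})-g(\mu)\big)$, which proves the second. ■

The excess cost $9\xi/s$ is much smaller than the length of the block. Successive blocks can therefore grow by an unbounded factor. This is the source of the logarithm in $I(\omega)$.

**Lemma 5.2** *Let $\sigma_1=s_0$, $\omega_k=\omega(\sigma_k)$ and $\sigma_{k+1}=\sigma_k\sqrt{\omega_k}$. Then $\sum_k\omega_k\le2\omega_1+8I(\omega)$.*

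**Proof.** Let $I_k$ be the part of $I(\omega)$ over $[\sigma_{k+1},\sigma_k]$. Since $x/\log(1/x)$ increases on $(0,1)$,
$$I_k\ge\frac{\omega_{k+1}}{\log(1/\omega_{k+1})}\cdot\frac12\log\frac1{\omega_k}.$$
If $\omega_{k+1}\ge\omega_k^2$, this gives $\omega_{k+1}\le4I_k$. Otherwise $\omega_{k+1}\le\omega_k/2$. In both cases $\omega_{k+1}\le\omega_k/2+4I_k$. Sum over $k\le N$, rearrange, and let $N\to\infty$. ■

**Proof of Theorem 4.1 i).** Put $s_k=\sigma_k/2$, $\xi_k=B\omega_k$ and $n_k=\lfloor1/(4s_k)\rfloor$. We have $\sigma_k\to0$, so Lemma 5.1 applies to $(s_k,\xi_k)$ for all $k\ge k_0$ if $k_0$ is large.

Starting from $\mu$, concatenate blocks numbered $k_0,k_0+1,\dots$. Block $k$ consists of the first $n_k$ stages of the flow given by Lemma 5.1, started at the distribution reached so far. At the start of every block, $g$ is at most
$$g^*=g(\mu)+12\sum_{k\ge k_0}\xi_k .$$
If stage $T$ lies in block $k$, it follows that
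$$\sum_{t\le T}c_t\le Tg^*+9\sum_{j=k_0}^k\frac{\xi_j}{s_j}. \tag{12}$$
As $j\to\infty$,
$$\frac{\xi_j}{s_j}=\frac{2B\omega_j}{\sigma_{j-1}\sqrt{\omega_{j-1}}}\le\frac{2B\sqrt{\omega_{j-1}}}{\sigma_{j-1}}=o(n_{j-1}).$$
Since $T\ge\sum_{j=k_0}^{k-1}n_j$, the last sum in (12) is $o(T)$. Thus $L_{ea}(\mu,w)\le g^*$.

Letting $k_0\to\infty$ and using Lemma 5.2 gives $L_{ea}(\mu,w)\le g(\mu)$. The reverse inequality is in (2). So (L) holds, and Theorem 3.1 applies. ■

### 5.2 Necessity of the integral condition

**Proof of Theorem 4.1 ii).**

*The time scales.* The function $\Omega(T)=T\omega(1/T)$ is continuous and nondecreasing on $[1/s_0,\infty)$, and $\Omega(T)\le T/3$. It is unbounded, since $\omega(s)=O(s)$ would make $I(\omega)$ finite. We can therefore set $T_1=1/s_0$ and choose $T_{k+1}>T_k$ with $\Omega(T_{k+1})=T_k$.

Put $e_k=\omega(1/T_k)$. Then $T_k/T_{k+1}=e_{k+1}\le1/3$ and $e_k\downarrow0$. For $k\ge2$ and $T\in[T_k,T_{k+1}]$, the monotonicity of $\omega$ and $\Omega$ gives
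$$\max\Big(e_{k+1},\frac{T_{k-1}}T\Big)\le\omega(1/T)\le\min\Big(e_k,\frac{T_k}T\Big). \tag{13}$$
The part of $I(\omega)$ over $[1/T_{k+1},1/T_k]$ is thus at most
$$\frac1{\log(1/e_k)}\int_{T_k}^\infty\min\Big(e_k,\frac{T_k}T\Big)\frac{dT}T=\frac{e_k\log(1/e_k)+e_k}{\log(1/e_k)}\le2e_k .$$
Hence $\sum_ke_k=\infty$.

*The MDP.* The states are the positive integers and an absorbing state $\dagger$, where the cost $c$ is $1$. In state $x$ there are two actions:

- *Rest* costs $1$ and leads to $x+1$.
- *Work* costs $0$. It leads to $\dagger$ with probability $p_x$, and otherwise to $x+1$.

Let $\mathcal B_j$ be the set of integers in $[T_j,T_{j+1})$. Set $p_x=e_{j+2}/T_{j+1}$ on $\mathcal B_j$, and $p_x=0$ for $x<T_1$. Then $\sum_{x\in\mathcal B_j}p_x\le e_{j+2}$.

Take $d\equiv0$ and $V=(1,\dots,1)$, so that (S) holds. Every weighted cost is a multiple of $c$. Let $f_s$ be the value for the cost $c$ and the discount factor $1-s$.

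*The rate.* Let $1/s\in[T_k,T_{k+1}]$ with $k\ge2$, and start at an integer $x$. Let $j\ge k-1$ be the least index with $x<T_{j+1}$. Work on $\mathcal B_j\cup\mathcal B_{j+1}\cup\mathcal B_{j+2}$ and rest elsewhere. We bound the three sources of cost using (13).

1. Resting before $\mathcal B_j$ occurs only if $j=k-1$. It costs at most $sT_{k-1}\le\omega(s)$.
2. The probability of ever reaching $\dagger$ is at most $e_{j+2}+e_{j+3}+e_{j+4}\le3e_{k+1}\le3\omega(s)$.
3. Resting after $\mathcal B_{j+2}$ begins only after $N\ge T_{j+3}-T_{j+1}\ge T_{k+2}/2$ stages. It costs at most $(1-s)^N\le1/(sN)\le2e_{k+2}\le2\omega(s)$.

It follows that $0\le f_s(\mu)-\mu(\{\dagger\})\le6\omega(s)$ for every $\mu$. So the MDP has rate $\omega$, and $R_\alpha(V)\to0$ from state $1$.

*The average cost.* Start at state $1$ and use any policy. Until absorption, the state at stage $t$ is $t$. Let $q_t$ be the probability of being unabsorbed and working at stage $t$. The expected cost at that stage is $1-q_t$, and the probability of absorption is $\sum_tp_tq_t\le1$.

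Suppose that the average cost is less than $1$. Then, for some $\delta>0$ and all large $j$, we have $\sum_{t<T_{j+1}}q_t\ge2\delta T_{j+1}$. Since $T_j/T_{j+1}\to0$, this gives $\sum_{t\in\mathcal B_j}q_t\ge\delta T_{j+1}$ for all large $j$. Therefore
$$\sum_{t\in\mathcal B_j}p_tq_t\ge\delta e_{j+2}\qquad\text{for all large }j .$$
As $\sum_je_j=\infty$, this contradicts $\sum_tp_tq_t\le1$. Thus $R_{ea}(V)=1$. ■

### 5.3 Continuation of discounted policies

**Proof of Theorem 4.2.** Let
$$\bar\Delta_\alpha=\sup_\mu\,\sup_{w\in W_1}|L_\alpha(\mu,w)-L_{ea}(\mu,w)| .$$
These values are $M$-Lipschitz in $w$, uniformly in $\mu$, so $\bar\Delta_\alpha\to0$. Put
$$s=1-\alpha,\qquad\alpha'=1-\sqrt s,\qquad\rho_\alpha=\bar\Delta_{\alpha'}+2M\sqrt s .$$

Let $(m_t)$ be the flow of $u$, and let $\nu$ be the law of $X_\tau$ under $u$. The distributions
$$m'_j=s\sum_{t\ge1}\alpha^{t-1}m_{t+j-1},\qquad j\ge1,$$
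form a flow from $\nu$. Its cost vectors satisfy $r'_1=J_\alpha(u)$ and $r'_{j+1}-r'_j=s\,(r'_{j+1}-r_j(u))\le sM$. Hence $r'_j\le J_\alpha(u)+(j-1)sM$, and its $\alpha'$-discounted cost vector is at most $J_\alpha(u)+M\sqrt s$.

Apply Proposition 3.1 with the initial distribution $\nu$. For every $w\in W_1$,
$$H(w)=L_{ea}(\nu,w)\le L_{\alpha'}(\nu,w)+\bar\Delta_{\alpha'}\le w\cdot\big(J_\alpha(u)+M\sqrt s+\bar\Delta_{\alpha'}\big).$$
By Lemma 3.2, some policy $u'$, which we may take to be Markov, has average cost vector at most $J_\alpha(u)+\rho_\alpha$ from $\nu$.

Let $\hat u$ draw $\tau$ at the start, follow $u$ before stage $\tau$, and follow $u'$ from stage $\tau$ on with its clock reset. Viewed from stage $\tau$, the process has the law generated by $u'$ from $\nu$. The total costs over stages $1,\dots,T$ and over stages $\tau,\dots,\tau+T-1$ differ by at most $M\tau$ in each coordinate. Since $E\tau<\infty$, the vector $J_{ea}(\hat u)$ equals the average cost vector of $u'$ from $\nu$. This proves the first assertion.

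The second follows from Theorem 3.2 ii), because $\rho_\alpha\le\theta\eta$ for $\alpha$ close to $1$. ■
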